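# Almost Sure Linear Convergence of Gradient Flow for a Two-Layer Network with Logarithmic Activation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jakhmola (2025) proposed that gradient flow reaches zero loss exponentially fast, from almost every initialization, once a network has as many parameters as training constraints. The bound given there covers only a finite time interval, and the all-time statement is false for common activations. We construct an example for which it is true: a two-layer network with activation $\frac12\log(1+\tau^2)$, output weights fixed at $a>0$, and $n-1$ neurons for $n$ samples. For scalar inputs, the guarantee holds for almost every data set, and this width is optimal. On labels that the network can represent, it holds already with $n$ parameters. In higher input dimension, the guarantee at width $n-1$ holds for almost all labels outside finitely many slabs of width $O(a)$. We do not assume that the weights stay bounded. Controlling divergent weights is the main difficulty, and for $\arctan$ they destroy the guarantee at every width.

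**Keywords:** gradient flow · global convergence · critical points at infinity

## 1 Introduction

Most convergence theorems for neural networks need a particular kind of initialization. Jakhmola (2025) aims at a much stronger guarantee. For $P$ parameters, $n$ samples and $M$ outputs, the claim is that $P\ge nM$ gives exponential decay of the loss from *almost every* initialization.

The rate in that paper is the least eigenvalue of the neural tangent kernel (NTK) over $[0,T]$, so it says nothing as $T\to\infty$. Nor is it always positive: a leaky ReLU network whose pre-activations are all positive has an NTK of rank at most $(N+1)M$, where $N$ is the input dimension. Moreover, arbitrarily wide sigmoid networks have bad local minima for a set of labels of positive measure (Ding et al., 2019). Such minima trap open sets of initializations (Absil and Kurdyka, 2006).

This leaves a basic question. Can the proposed guarantee hold, for all time, for a network that trains its hidden layer on many more samples than input dimensions? We show that it can.

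**Theorem 1.1 (Informal theorem).** *Train the hidden layer and output bias of a two-layer network with activation $\frac12\log(1+\tau^2)$, output weights $a>0$ and width $h\ge n-1$. Let the data and initialization have a joint density. Then the loss decays exponentially on $[0,\infty)$, with probability $1$ if $N=1$, and with probability tending to $1$ as $a\to0$ if $N\geq2$. Up to a null set, the exceptional event depends only on the data.*

*For $N=1$, the width $n-1$ is optimal, and $P\ge n$ suffices for almost all labels that the network can represent.*

We first compactify each neuron and prove that the predictions converge, even when the weights diverge. We then show that a limit with positive loss is a saddle, possibly at infinity, and that almost no trajectory approaches it. A Sard theorem at infinity gives the rate.

**Scope of the result.** The output weights are fixed, and the labels must be generic. The rate depends on the data and the initialization, and we give no lower bound for it. For $N\ge2$ we have not removed the exceptional slabs. Inside them we prove only that the limiting loss is $O(a^2)$.

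### 1.1 Comparison with Previous Works

| Paper | Activation | Width | Initialization | Conclusion |
|---|---|---|---|---|
| Du et al. (2019) | ReLU | polynomial in $n$ | Gaussian, with high probability | exponential decay |
| Chatterjee (2022) | smooth | finite | specified region | exponential decay for linearly independent inputs |
| Soltanolkotabi et al. (2017) | quadratic | $\ge 2N$ | not applicable | benign landscape |
| Chizat and Bach (2018), Petit et al. (2026) | many | infinite | large support | the limit is optimal if it exists |
| Wang (2026) | analytic | finite | almost every | gradient descent approaches stationarity |
| This paper | logarithmic | $n-1$ | almost every | exponential decay to zero |

Saddle avoidance theorems such as that of Lee et al. (2016) concern trajectories that converge. Training trajectories can diverge (Kranz et al., 2025). Do et al. (2026) prove that $\theta/\|\theta\|$ then converges, but this does not identify the limiting loss. The preprint arXiv:2612.33902 studies non-oscillation for general definable potentials. We use neither result.

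**Why this activation?** In homogeneous coordinates our neuron is harmonic in two variables, which forces saddles. A similar effect is known for complex-valued networks (Nitta, 2013). Because the growth is logarithmic, the scale of a diverging neuron is absorbed by the output bias. The harmonic structure therefore survives at infinity.

**Novelty.** To our knowledge, no earlier theorem gives zero loss from almost every initialization for a finite network with a trained non-polynomial hidden layer and $n\gg N$. The contributions are:

- an all-time guarantee with no assumption on the trajectory (Theorem 3.1);
- an architecture attaining the threshold $P\ge nM$ on representable labels, with matching lower bounds (Corollary 3.1.1 and Proposition 4.1);
- a proof that polynomially saturating activations fail at every width (Proposition 4.2).

Several ideas are borrowed. Splitting coincident neurons goes back to Fukumizu and Amari (2000). The dimension count in Lemma 3.4 resembles that of Boumal et al. (2016). Invariant cones are standard in stable manifold theory, and the slabs come from a standard observation on logarithmic limit sets (Bergman, 1971).

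## 2 Setup and Preliminaries

Fix inputs $X_1,\dots,X_n\in\mathbb R^N$ with $n\ge 2N+2$, labels $y\in\mathbb R^n$, and $a>0$. The network is
$$f(X,\theta)=c+a\sum_{j=1}^h\sigma(w_j\cdot X+b_j),\qquad \sigma(\tau)=\tfrac12\log(1+\tau^2).\tag{1}$$
Its parameters are $\theta=(c,u_1,\dots,u_h)$ with $u_j=(w_j,b_j)$, so $P=h(N+1)+1$.

Put $x_i=(X_i,1)$, $\tau_i=u\cdot x_i$, $\tau_{ij}=u_j\cdot x_i$ and $\varphi(u)=(\sigma(\tau_i))_{i\le n}$. The predictions, residual and loss are
$$F=c\mathbf 1+a\sum_j\varphi(u_j),\qquad r=F-y,\qquad L=\tfrac12\|r\|^2 .$$
We call $y$ *realizable* if $F=y$ for some $\theta$. With $S=\sum_ir_i$ and $g_r(u)=r\cdot\varphi(u)$, gradient flow reads
$$\dot c=-S,\qquad \dot u_j=-a\nabla g_r(u_j).\tag{2}$$

Since $\int\|\nabla L\|^2dt\le L(\theta_0)$, the solution is global and $\|\theta(t)\|=O(\sqrt t)$. The functions $\sigma',\sigma'',\sigma'''$ are bounded. Hence the second and third derivatives of $L$ are bounded within distance $1$ of any sublevel set. It follows that $\nabla L(\theta(t))\to0$, and in particular $S\to0$.

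We use standard facts about semialgebraic sets (Bochnak et al., 1998): projection, choice, dimension, and generic analyticity of semialgebraic maps.

**General position.** Almost all inputs satisfy the following conditions.

- **(G1)** For every forest on $\{1,\dots,n\}$ with at most $N$ edges, the edge vectors $X_i-X_k$ are linearly independent. In particular, any $N+1$ of the $x_i$ are independent.
- **(G2)** No nonzero polynomial of the form $(u\cdot x)(v\cdot x)-\gamma$, where $x=(X,1)$, vanishes at all the inputs.
- **(G3)** The vector $\mu(m):=\sum_im_iX_i$ is nonzero for every nonzero $m\in\mathbb Z^n$.

For (G2), note that these polynomials depend on at most $2N+1<n$ parameters up to scale.

**Neurons at infinity.** Let $\langle u\rangle=(1+\|u\|^2)^{1/2}$. We represent $u$ by the point $\xi=(\omega,s)=(u,1)/\langle u\rangle$ of the closed unit hemisphere $s\ge0$. We also write $\omega=(w,b)$. Define
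$$I(\xi)=\{i:\ s=\omega\cdot x_i=0\},\qquad \psi_i(\xi)=\tfrac12\log\big(s^2+(\omega\cdot x_i)^2\big)\ \text{ for } i\notin I(\xi),$$
and set $\psi_i(\xi)=0$ for $i\in I(\xi)$. Then $|I(\xi)|\le N$ and $\varphi(u)=\psi(\xi)+\log\langle u\rangle\,\mathbf 1$. We call $\xi$ *regular* if $I(\xi)=\emptyset$.

For $r\perp\mathbf 1$, we call $\xi$ *$r$-critical* if
$$\sum_{i\notin I(\xi)}r_i\frac{(\omega\cdot x_i)(v\cdot x_i)}{s^2+(\omega\cdot x_i)^2}=0\quad\text{for all }v\perp\{x_i:i\in I(\xi)\}.\tag{3}$$
For $s>0$ this says $\nabla g_r(u)=0$. For $s=0$, the choice $v=\omega$ gives
$$\sum_{i\notin I(\xi)}r_i=0.\tag{4}$$
Near a regular point, $G_r=r\cdot\psi$ is even in $s$ and homogeneous of degree zero in $(\omega,s)$. So a regular point is $r$-critical exactly when it is a critical point of $G_r$ on the full sphere.

**Lemma 2.1 (Finiteness of critical neurons).** *For almost all inputs, the following holds for every $r\perp\mathbf 1$ and all $i,k\in\operatorname{supp}r$.*

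1. *The pre-activation $\tau_i$ takes finitely many values on the critical points of $g_r$ with $w\ne0$.*
2. *The ratio $(\omega\cdot x_i)/(\omega\cdot x_k)$ takes finitely many values on the $r$-critical points with $s=0$ and $i,k\notin I(\xi)$.*

*Proof.* The inputs $\mathbf X$ for which a claim fails form a semialgebraic set. Suppose it has positive measure. By semialgebraic choice, there are an open box of pairs $(\mathbf X,\nu)$ and analytic semialgebraic maps $r(\mathbf X)$, $u(\mathbf X,\nu)$ such that $u$ is critical for $r$ and the quantity in question equals $\nu$. We may take $\operatorname{supp}r$ and $I$ constant on the box. In case 1 put $s=1$ and $I=\emptyset$. In case 2 put $s=0$ and let $u$ stand for $\omega$.

Let $\ell(\tau)=\frac12\log(s^2+\tau^2)$ and $\Lambda=\sum_{m\notin I}r_m\ell(\tau_m)$. Take $l\in\operatorname{supp}r\setminus I$. The derivatives of $u$ in $\nu$ and in $X_l$ are orthogonal to $\{x_m:m\in I\}$. By (3), $\Lambda$ is independent of $\nu$, and
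$$\nabla_{X_l}\Lambda=\sum_{m\notin I}\ell(\tau_m)\nabla_{X_l}r_m+r_l\,\ell'(\tau_l)\,w .$$
The left side is also independent of $\nu$.

Fix $\mathbf X$ satisfying (G1). Each component of $\ell'(\tau_l)w$ is an algebraic function of $\nu$. Its differential is a linear combination of logarithmic differentials of algebraic functions, so it has only simple poles on the associated compact Riemann surface. A pole of the function would give a pole of order at least two. Hence $\ell'(\tau_l)w$ is constant in $\nu$.

In case 2, both $w/\tau_i$ and $w/\tau_k$ are constant. If $w\ne0$, then $\tau_i/\tau_k$ is constant. If $w=0$, it equals $1$. Both contradict $\tau_i/\tau_k=\nu$.

In case 1, $\sigma'(\nu)w$ is a nonzero constant, so $w=\lambda(\nu)w_0$ for a fixed $w_0\neq0$. The equations $\partial_bg_r=0$, $u\cdot\nabla g_r=0$ and $S=0$ give $\sum_mr_m/(\tau_m+\mathrm i)=0$. Equivalently,
$$\sum_m\frac{r_m}{w_0\cdot X_m+z}=0,\qquad z=\frac{b+\mathrm i}{\lambda}.$$
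The number $z$ determines $\tau_i=\nu$, so it takes infinitely many values. Thus this rational function of $z$ vanishes identically, and $r$ sums to zero on each level set of $m\mapsto w_0\cdot X_m$. The same holds for $\beta_m=r_m\sigma'(\tau_m)$.

Choose a spanning tree in each level set. The edge vectors of the resulting forest are orthogonal to $w_0$. By (G1), there are fewer than $N$ of them and they are independent. So $\nabla_wg_r=\sum_m\beta_mX_m=0$ forces $\beta=0$. But $\beta_i\ne0$ for $\nu\ne0$. ∎

From now on the inputs satisfy (G1)–(G3) and Lemma 2.1.

For $r\perp\mathbf 1$, let $V(r)$ be the space of vectors that sum to zero on every index set on which $r$ sums to zero. It is one of finitely many rational subspaces of $\mathbf 1^\perp$, and its vectors vanish off $\operatorname{supp}r$. Write $\Pi_V$ for orthogonal projection onto $V$, and set
$$\Psi_k(r)=\Big\{\Pi_{V(r)}\sum_{j=1}^k\psi(\xi_j):\ \xi_1,\dots,\xi_k\text{ are $r$-critical}\Big\}.$$
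This set is finite. Indeed, a neuron with $w=0$ contributes $0$. By (4), the contribution of any other neuron is determined by $I(\xi)$ and the quantities in Lemma 2.1.

For a rational subspace $V$, choose a basis $(m_l)$ of the lattice $V\cap\mathbb Z^n$, and put $E_V(v)=(e^{2m_l\cdot v})_l$. Each $e^{2\psi_i}$ is semialgebraic. Therefore
$$\Gamma_{V,k}=\{(r,E_V(v)):\ V(r)=V,\ v\in\Psi_k(r)\}\tag{5}$$
is semialgebraic, with finite fibres over $r$.

**Lemma 2.2 (Countably many critical residuals).** *For every $V$, every $k$ and every $y'\in V$, only countably many $r$ satisfy $V(r)=V$ and $r+y'\in a\Psi_k(r)$.*

*Proof.* These $r$ form the preimage of $\Gamma_{V,k}$ under an analytic map, which is a semianalytic set. If it is uncountable, it contains a nonconstant analytic arc $r(\nu)$.

Let $W\subseteq V$ be the smallest rational subspace containing all $r(\nu)-r(0)$, with an integer basis $m_1,\dots,m_d$. By minimality, the functions $z_l=2m_l\cdot(r(\nu)-r(0))/a$ are linearly independent over $\mathbb Q$.

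The arc $(z_l,e^{z_l})_{l\le d}$ lies in a semialgebraic image of the part of $\Gamma_{V,k}$ above $r(0)+W$. That image has dimension at most $d$. Hence $\mathbb C(z,e^z)$ has transcendence degree at most $d$, contradicting Ax's theorem (Theorem A.1). ∎

A *limit configuration* of a trajectory is a limit of $(r,(\xi_j),(\tau_{ij}))$ along times tending to infinity, with $\tau_{ij}\in[-\infty,\infty]$. Neuron $j$ is *balanced* in it if $\xi_j$ is $r$-critical and $\tau_{ij}=0$ for all $i\in I(\xi_j)\cap\operatorname{supp}r$.

For a balanced neuron, (4) shows that along the same times
$$\Pi_{V(r)}\varphi(u_j(t))\longrightarrow\Pi_{V(r)}\psi(\xi_j).\tag{6}$$

**Lemma 2.3 (Convergence of the predictions).** *For every $y$ and every initialization, $r(t)$ converges to some $r^*\perp\mathbf 1$. Every neuron is balanced in every limit configuration. Consequently,*
$$r^*+\Pi_{V(r^*)}y\in a\Psi_h(r^*).\tag{7}$$

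*Proof.* **Step 1: unbalanced neurons barely move.** Suppose a neuron is unbalanced in a limit configuration with residual $r^0$. We claim that, in a neighbourhood of the limiting values of $r$, $\xi$ and $(\tau_i)_{i\in\operatorname{supp}r^0}$,
$$\frac1{\langle u\rangle}+\sum_{i\in\operatorname{supp}r^0}|\sigma'(\tau_i)|\le C\|\nabla g_r(u)\|.\tag{8}$$
This is clear if the limit has $s>0$. Otherwise let $\rho=\|u\|$, and let $I$ and $\omega$ refer to the limit. For $i\notin I$ we have $\sigma'(\tau_i)=(1+o(1))/(\rho\,\omega\cdot x_i)$. Since $(x_i)_{i\in I}$ is independent,
$$|r_i\sigma'(\tau_i)|\le C\big(\|\nabla g_r\|+1/\rho\big)\qquad(i\in I).$$
It therefore suffices to bound $\rho\|\nabla g_r\|$ from below.

If (3) fails for some $v$, then $\rho\,v\cdot\nabla g_r$ has a nonzero limit. Otherwise some $\tau_i$ with $i\in I\cap\operatorname{supp}r^0$ stays away from zero, while $\tau_i=o(\rho)$. Then $\rho|\sigma'(\tau_i)|\to\infty$, so $\rho\|\nabla g_r\|\to\infty$. This proves (8).

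By (8), the speeds of $\xi$ and of $\sigma(\tau_i)$, for $i\in\operatorname{supp}r^0$, are at most $C\|\dot u\|^2$ in this neighbourhood. Their total variation there after time $T$ thus tends to zero as $T\to\infty$.

**Step 2: the residual converges.** Suppose it does not. Consider the limit configurations whose residual has the fewest vanishing subset sums. Among them, choose one with the most unbalanced neurons. Let it have residual $r^0$ and $k$ balanced neurons, and let it be reached along times $T_l$. Put $V=V(r^0)$.

Take $\epsilon>0$ small. By the first choice, every limit residual within $\epsilon$ of $r^0$ has the same vanishing subset sums as $r^0$. Let $T_l'$ be the first time after $T_l$ at which $\|r-r^0\|=\epsilon$.

On $[T_l,T_l']$, Step 1 shows that for each unbalanced neuron, $\xi_j$ and the $\sigma(\tau_{ij})$ with $i\in\operatorname{supp}r^0$ change by $o(1)$. These neurons thus remain unbalanced in every limit configuration taken from these intervals. By the second choice, the other $k$ neurons are balanced in all such configurations.

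Now use the identity $\Pi_Vr=a\sum_j\Pi_V\varphi(u_j)-\Pi_Vy$. By (6), the total contribution of the unbalanced neurons converges along $T_l$, and it changes by $o(1)$ on $[T_l,T_l']$. So there is one $y'\in V$ such that every limit residual from these intervals satisfies $r+y'\in a\Psi_k(r)$. On these residuals $\|r-r^0\|$ takes every value in $[0,\epsilon]$. This contradicts Lemma 2.2.

**Step 3: all neurons are balanced.** Since $r(t)$ converges, an unbalanced neuron would stay forever in the neighbourhood of Step 1. Then (8) gives $\|\dot u\|\ge c_0/\sqrt t$ for some $c_0>0$, which is not square integrable. Finally, (7) follows from (6). ∎

## 3 Main Result

**Theorem 3.1 (Linear convergence from almost every initialization).** *Let $n\ge2N+2$. For almost all inputs and every $h$, there are a constant $C$ and finitely many hyperplanes in $\mathbb R^n$, independent of $a$, with the following property. For every $a>0$, almost every $y$ and almost every $\theta_0$, suppose that one of these conditions holds:*

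- *(a) $h\ge n-1$, and $y$ is at distance more than $Ca$ from each hyperplane;*
- *(b) $h\ge n-1$ and $N=1$;*
- *(c) $y$ is realizable and $N=1$.*

*Then $\theta(t)$ converges, and there is $\lambda>0$ such that*
$$\|F_t-y\|\le e^{-\lambda t}\|F_0-y\|\qquad\text{for all }t\ge0.\tag{9}$$
*If only $h\ge n-1$ is assumed, then $\lim_{t\to\infty}\|F_t-y\|\le Ca$.*

*Proof.* We use the five lemmas proved below. By Lemma 2.3, $r(t)\to r^*$. If $r^*\ne0$, Lemma 3.3 shows that the trajectory is either *regular* or *pinned*.

Under any of the hypotheses, regular trajectories form a null set by Lemmas 3.4 and 3.5. Pinned trajectories do not occur for $N=1$. For $N\geq2$, those with $\|r^*\|>C_2a$ form a null set by Lemma 3.6. So for almost every $\theta_0$ we have $\|r^*\|\le C_2a$, and $r^*=0$ if $N=1$.

Take $\mathcal K$, $C_1$ and the hyperplanes from Lemma 3.2, and set $C=C_1+C_2$. In case (a), $(y+r^*)/a\notin\mathcal K$ by the distance condition. In cases (b) and (c), the same holds for almost every $y$ because $\mathcal K$ is null. Lemma 3.2 gives (9). ∎

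**Corollary 3.1.1 (The threshold $P\ge nM$ is attained).** *Let $n\ge4$, let $N,M$ and $a>0$ be arbitrary, and fix a nonzero $e\in\mathbb R^N$. Compute each of the $M$ outputs by a separate copy of (1) applied to the scalar $e\cdot X$, so that $P=M(2h+1)$.*

*For almost all inputs, (9) holds for almost all realizable labels and almost all initializations. The realizable labels have positive measure exactly when $P\ge nM$. They have full measure exactly when $P\ge(2n-1)M$.*

*Proof.* The flow splits into $M$ independent scalar problems. Apply parts (b) and (c), together with Proposition 4.1. ∎

We now prove the lemmas. Let $J_0$ be the Jacobian of $(u_j)\mapsto\sum_j\varphi(u_j)$. It satisfies $\|J_0\|^2\le C_0:=h\sum_i\|x_i\|^2$.

**Lemma 3.2 (The rate).** *There is a null set $\mathcal K\subset\mathbb R^n$, independent of $a$, that lies within a distance $C_1$ of a finite union of hyperplanes through the origin and has the following property. If $(y+r^*)/a\notin\mathcal K$, then $\theta(t)$ converges and (9) holds.*

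*Proof.* The map $\Phi(u_1,\dots,u_h)=(e^{2(F_i-F_n)/a})_{i<n}$ is smooth and rational, and does not involve $c$ or $a$. By Theorem A.2, some nonzero polynomial $\pi$ vanishes on its generalized critical values. Put
$$\mathcal K=\{v\in\mathbb R^n:\ \pi((e^{2(v_i-v_n)})_{i<n})=0\}.$$
This set is null. At a zero of $\pi$ with positive coordinates, the two largest terms have comparable absolute values. Taking logarithms gives the hyperplanes.

If $(y+r^*)/a\notin\mathcal K$, the limit of $\Phi$ is not a generalized critical value. So for large $t$ and all $v\perp\mathbf 1$, we have $\|v\|\le C(1+\|\theta\|)\|J_0^Tv\|$. Since $\nabla L=(S,aJ_0^Tr)$, it follows that
$$\|r\|\le C(1+\|\theta\|)\|\nabla L\|.$$
We may assume $r\neq0$ at finite times. Then
$$\frac d{dt}\log(1+\|\theta\|)\le\frac{\|\nabla L\|}{1+\|\theta\|}\le C\frac{\|\nabla L\|^2}{\|r\|}=-C\frac d{dt}\|r\| .$$
Hence $\theta$ is bounded, and $\|\nabla L\|^2\ge\lambda\|r\|^2$ for large $t$.

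The trajectory is not stationary, so $\nabla L$ never vanishes on it. After decreasing $\lambda$, the last inequality holds for all $t\ge0$. This gives (9). Finally, $\|\dot\theta\|\le C\|r\|$ is integrable. ∎

Suppose $r\perp\mathbf 1$ and $\mu(r)\ne0$. By (3), the only $r$-critical point with $w=0$ is then $u=0$. Let $\mathcal R$ be the set of such $r$ with $|\operatorname{supp}r|\ge N+2$. By Lemma 2.1 and (G1), each $r\in\mathcal R$ has finitely many regular critical points.

For a list $\xi_1,\dots,\xi_k$ of these points, with repetitions allowed, consider the quadratic form
$$\mathcal H(\gamma,\delta_1,\dots,\delta_k)=\Big\|\gamma\mathbf 1+a\sum_jd\psi(\xi_j)\delta_j\Big\|^2+a\sum_j\nabla^2G_r(\xi_j)[\delta_j,\delta_j].\tag{10}$$
Here $\gamma\in\mathbb R$ and $\delta_j$ is tangent to the sphere. For $k=h$, this is the Hessian of the compactified loss. We call $r\in\mathcal R$ *nondegenerate* if all the Hessians $\nabla^2G_r(\xi_j)$, and all forms (10) with $k\le h$, are nondegenerate.

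**Lemma 3.3 (Two kinds of bad limit).** *For almost every $y$, each trajectory with $r^*\ne0$ is of one of two kinds.*

- ***Regular:*** *$r^*$ is nondegenerate, and each $\xi_j(t)$ converges to a regular $r^*$-critical point.*
- ***Pinned:*** *$N\ge2$, each $\nabla^2g_{r(t)}(u_j(t))$ converges to a matrix $B_j$, and some $B_j$ has an eigenvalue at most $-c_1\|r^*\|$. The constant $c_1>0$ depends only on the inputs.*

*Proof.* **Step 1: almost every $r\perp\mathbf 1$ is nondegenerate.** Let $w\ne0$, and suppose that $\sigma'(\tau_i)\,v\cdot x_i=\gamma$ for all $i$. Then $(u\cdot x_i)((v-\gamma u)\cdot x_i)=\gamma$ for all $i$, and (G2) forces $v=0$. So $r\mapsto\nabla g_r(u)$ maps $\mathbf 1^\perp$ onto $\mathbb R^{N+1}$. By parametric transversality, for almost every $r$ all critical points with $s>0$ and $w\ne0$ are nondegenerate.

At $u=0$ the Hessian is $\sum_ir_ix_ix_i^T$. It is invertible when $|\operatorname{supp}r|=N+1$, and hence for almost every $r\perp\mathbf 1$.

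On the regular part of the equator $s=0$, the ratio $(v\cdot x_i)/(\omega\cdot x_i)$ is constant in $i$ only if $v$ is parallel to $\omega$. So transversality also handles the Hessian along the equator. By evenness in $s$, the only other entry is
$$\kappa=\partial_s^2G_r=\sum_i\frac{r_i}{(\omega\cdot x_i)^2}.$$
For $w\ne0$, (G2) shows that $\kappa=0$ is a linear condition on $r$ independent of the $N+1$ conditions (3). The pairs $(\omega,r)$ satisfying all of them form a set of dimension at most $N+n-(N+2)=n-2$. Thus $\kappa\ne0$ at all these critical points, for almost every $r$.

Finally, replacing $r$ by $\lambda r$ keeps the critical points and multiplies the second term of (10) by $\lambda$. The determinant of (10) is then a nonzero polynomial in $\lambda$. So almost every ray contains only finitely many degenerate points.

**Step 2: generic labels.** Let $V\ne0$ be a rational subspace. Suppose that the pairs $(r,E_V(v))$, with $r,v\in V$, range over a semialgebraic set of dimension less than $\dim V$. Then the labels satisfying $\Pi_Vy=av-r$ for some such pair form a null set.

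Apply this to the part of $\Gamma_{V,h}$ where $\mu(r)=0$, which has dimension less than $\dim V$ by (G3). By (7), for almost every $y$, every nonzero $r^*$ has $\mu(r^*)\ne0$.

Apply it again with $V=\mathbf 1^\perp$, degenerate $r\in\mathcal R$, and $v=\Pi_V\sum_j\psi(\xi_j)$ for regular $r$-critical points $\xi_j$. By Step 1, for almost every $y$, a limit configuration with $r^*\in\mathcal R$ and only regular neurons has nondegenerate $r^*$. We also assume that the labels are distinct.

**Step 3: classification.** Let $i\in\operatorname{supp}r^*$. By Lemma 2.3, each limit value of $\tau_{ij}(t)$ is $0$, $\pm\infty$, or one of the finitely many values in Lemma 2.1. By continuity, $\tau_{ij}(t)$ converges to some $\tau_{ij}^*\in[-\infty,\infty]$. The neuron Hessians therefore converge to
$$B_j=\sum_{i\in\operatorname{supp}r^*}r_i^*\,\sigma''(\tau^*_{ij})\,x_ix_i^T,\qquad \sigma''(0)=1,\quad\sigma''(\pm\infty)=0 .$$
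Let $r^*_{i_0}$ be the least entry of $r^*$, so that $r^*_{i_0}\le-\|r^*\|/(2n)$. There are three cases.

*Some limit configuration has a neuron that is not regular.* The functions $\psi_i$ are bounded above. Also, $a\sum_j(\psi_i(\xi_j)-\psi_k(\xi_j))=F_i-F_k$ is bounded along the trajectory. Since one sum $\sum_j\psi_i(\xi_j)$ tends to $-\infty$, all of them do. Hence $i_0\in I(\xi_j)$ for some $j$, and
$$B_j=\sum_{i\in A}r_i^*x_ix_i^T,\qquad i_0\in A,\quad |A|\le N+1,\tag{11}$$
with $A=I(\xi_j)\cap\operatorname{supp}r^*$. Test (11) on a vector $v$ with $v\cdot x_{i_0}=1$ and $v\cdot x_i=0$ for the other $i\in A$. This gives the required eigenvalue. For $N=1$ the case cannot occur, because $I(\xi_j)=\{i_0\}$ and (4) would give $r^*_{i_0}=0$.

*All limit neurons are regular, and $|\operatorname{supp}r^*|\le N+1$.* Then (3) and (G1) force $s_j>0$ and $\tau^*_{ij}=0$ on the support. So (11) holds with $A=\operatorname{supp}r^*$. For $N=1$ this would give $u_j\to0$ for all $j$. The labels outside the support, of which there are at least two, would then coincide.

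*All limit neurons are regular, and $|\operatorname{supp}r^*|\ge N+2$.* Then $r^*\in\mathcal R$ is nondegenerate. Each $\xi_j(t)$ has finitely many limit points, so it converges. ∎

**Lemma 3.4 (Regular limits are saddles).** *Suppose that $h\ge n-1$, or that $N=1$ and $y$ is realizable. At the limit of a regular trajectory, the form (10) with $k=h$ has a negative direction.*

*Proof.* Write $r=r^*$. Each $\psi_i$ satisfies $(\partial_s^2+\partial_b^2)\psi_i=0$, and so does $G_r$. By homogeneity, the Euclidean Hessian of $G_r$ at a critical point $\xi$ annihilates $\xi$.

If this Hessian were positive definite on $\xi^\perp$, it would be positive semidefinite with kernel $\mathbb R\xi$. Harmonicity would then put both the $s$-axis and the $b$-axis in that kernel, which is impossible. So each $\nabla^2G_r(\xi_j)$, being nondegenerate, has a negative direction $\delta_j$.

*Suppose $h\ge n-1$.* The $h+1$ vectors $\mathbf 1,d\psi(\xi_1)\delta_1,\dots,d\psi(\xi_h)\delta_h$ lie in $r^\perp$, which has dimension $n-1$. A linear relation among them makes the first term of (10) zero and the second negative.

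*Suppose $N=1$ and $y$ is realizable.* Assume that (10) is positive definite. No neuron is at $u=0$, since $d\psi=0$ there. So $w_j\ne0$, and
$$\psi_i(\xi_j)=\log|X_i-z_j|+\log|w_j|,\qquad z_j=(-b_j+\mathrm i s_j)/w_j .$$
The sets $\{z_j,\bar z_j\}$ are distinct. Otherwise two neurons would agree up to the symmetry $\omega\mapsto-\omega$, and moving them oppositely along $\delta_j$ would make (10) negative.

Put $R(z)=\sum_ir_i/(X_i-z)$. The equations $\partial_bG_r=\partial_sG_r=0$ say that $R(z_j)=R(\bar z_j)=0$. If $z_j$ is real, then $s_j=0$, and positive definiteness gives $R'(z_j)=w_j^2\kappa_j>0$.

Let $\pi(X)=\prod_j(X-z_j)(X-\bar z_j)$. The limiting predictions satisfy $e^{2(y_i+r_i)/a}=A\pi(X_i)$ for some $A>0$. Since $y$ is realizable, $e^{2y_i/a}=\tilde\pi(X_i)$ for a positive polynomial $\tilde\pi$ of degree at most $2h$.

Expand $\tilde\pi/\pi$ in partial fractions. The constant term and the simple poles contribute nothing when paired with $r$. Double poles occur only at real $z_j$, and have coefficients $\beta_j>0$. Hence
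$$A\sum_ir_ie^{-2r_i/a}=\sum_ir_i\frac{\tilde\pi(X_i)}{\pi(X_i)}=\sum_{z_j\in\mathbb R}\beta_jR'(z_j)\ge0 .$$
But the left side equals $A\sum_ir_i(e^{-2r_i/a}-1)$, which is negative. ∎

If some neurons diverge, the negative curvature of such a saddle can tend to zero in the original coordinates. The usual stable manifold theorem then does not apply, so we argue directly.

**Lemma 3.5 (Regular saddles are avoided).** *The regular trajectories whose limit has a negative direction of (10) start from a null set.*

*Proof.* By (7) and Lemma 2.2, there are countably many possible limits. Fix one, and let $\mathcal E$ be the set of neurons whose limit has $s=0$.

**Step 1: coordinates.** For $j\in\mathcal E$, write $u_j=\rho_j\vartheta_j$ with $\|\vartheta_j\|=1$, and put $q_j=\rho_j^{-2}$. Let
$$\hat c=c+a\sum_{j\in\mathcal E}\log\rho_j,\qquad z=\big(\hat c,(u_j)_{j\notin\mathcal E},(\vartheta_j)_{j\in\mathcal E}\big),$$
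using a chart for each $\vartheta_j$. Then $(z,q)\to(z^*,0)$, and the loss is an analytic function $\mathcal L(z,q)$ near this point.

Put $p=\partial_z\mathcal L$ and $H=\partial_z^2\mathcal L$. The first entry of $p$ is $S$, and $p=0$ at the limit. Up to a linear change of variables, (10) is the direct sum of $H^*=H(z^*,0)$ and the numbers $a\kappa_j$, $j\in\mathcal E$. By nondegeneracy, $H^*$ is invertible. So is its principal block $A$ for the variables $(\hat c,(u_j)_{j\notin\mathcal E})$.

Let $k_j=\sum_ir_i/(q_j+(\vartheta_j\cdot x_i)^2)$, so that $k_j\to\kappa_j\ne0$. From (2),
$$\frac d{dt}(\rho_j^2-2ac)=\frac{2ak_j}{\rho_j^2},\qquad \dot q_j=2aq_j^2(S-q_jk_j),\qquad \dot z=-Dp+O(\|q\|^2).\tag{12}$$
Here $D=\operatorname{diag}\big(1+a^2\sum_jq_j,\ \mathrm{Id},\ (q_jG_j)_{j\in\mathcal E}\big)$, and $G_j$ is the inverse metric of the sphere in the chart. We may use $(p,q)$ as local coordinates, and then
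$$\dot p=-HDp+O(\|q\|^2),\tag{13}$$
with a remainder that is analytic in $(p,q)$.

**Step 2: speed of escape.** Put $\varepsilon=t^{-1/2}$. For $j\in\mathcal E$, let $m_j=\rho_j^2-2ac$. Since $\hat c$ converges, we have $c\to-\infty$ and $|c|=O(\log t)$. So $m_j\to\infty$, and (12) forces $\kappa_j>0$. The negative direction of (10) therefore gives a negative eigenvalue of $H^*$.

Eventually $m_j\ge\rho_j^2$, so $\frac d{dt}m_j^2\ge4ak_j$ and $m_j\ge c_0\sqrt t$. It follows that $m_j/\rho_j^2\to1$, and then that $\frac d{dt}m_j^2\to4a\kappa_j$. Thus
$$\nu_j:=q_j/\varepsilon\longrightarrow\nu_j^*:=(4a\kappa_j)^{-1/2}>0.$$

**Step 3: $Dp=o(\varepsilon)$.** Let $\varepsilon v$ be the part of $p$ belonging to the block $A$. By (13),
$$\dot v=-(A+o(1))v+o(1),\qquad v=o(\sqrt t).$$
Split $v=v_++v_-$ along the positive and negative eigenspaces of $A$. Let $\alpha>0$ be the least absolute value of an eigenvalue.

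The function $W=\|v_-\|^2-\|v_+\|^2$ satisfies $\dot W\ge\alpha\|v\|^2-o(1)\ge\alpha W-o(1)$. It cannot grow exponentially, so $\limsup W\le0$. Therefore $\frac d{dt}\|v_+\|^2\le-\alpha\|v_+\|^2+o(1)$. This gives $v_+\to0$, and then $v\to0$. The other entries of $Dp$ are $O(\varepsilon\|p\|)=o(\varepsilon)$.

**Step 4: an invariant cone.** Compare two trajectories with this limit at equal times. Let $\delta$ denote differences, and put $\Delta=\|\delta p\|+\|\delta\nu\|$. Then $\delta H=O(\Delta)$ and $\delta D=O(\varepsilon\Delta)$. Evaluate $H$ and $D$ on the first trajectory. By (12), (13) and Steps 2–3,
$$\delta\dot p=-HD\,\delta p+o(\varepsilon)\Delta,\qquad \delta\dot\nu=O(\varepsilon|\delta S|)+o(\varepsilon)\Delta,\qquad \dot H=o(\varepsilon).$$
Also, $2\,\delta p^TD\,\delta p\ge|\delta S|^2+c_0\varepsilon\|\delta p\|^2$ for some $c_0>0$. Hence $Q=\delta p^TH^{-1}\delta p+\|\delta\nu\|^2$ satisfies
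$$\dot Q\le-|\delta S|^2-c_0\varepsilon\|\delta p\|^2+C\varepsilon|\delta S|\Delta+o(\varepsilon)\Delta^2\le-c_0\varepsilon\|\delta p\|^2+o(\varepsilon)\Delta^2 .$$
Wherever $Q<0$ we have $\Delta\le C\|\delta p\|$, and so $\dot Q\le0$ at late times.

To make this uniform, fix a small $\delta_0>0$. Let $\mathcal A_T$ consist of the trajectories with this limit that, for all $t\ge T$, stay in the chart and satisfy $\|p\|,\|v\|,\|\nu-\nu^*\|\le\delta_0$. On $\mathcal A_T$, each $o(\varepsilon)$ above is at most $C(\delta_0+T^{-1/2})\varepsilon$. Every trajectory under consideration lies in $\mathcal A_T$ for all large integers $T$.

For large $T$ and two members of $\mathcal A_T$, the inequality $Q(T)<0$ would give $Q(t)\le Q(T)$ for all $t\ge T$. This contradicts $Q(t)\to0$. So $Q(T)\ge0$ for every pair. Since $H^{-1}$ has a negative eigenvalue, $\{Q<0\}$ is a nonempty open cone. Lemma A.3 finishes the proof. ∎

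**Lemma 3.6 (Pinned limits are avoided).** *Let $C_2=2PC_0/c_1$. The pinned trajectories with $\|r^*\|>C_2a$ start from a null set.*

*Proof.* Let $B=\operatorname{diag}(B_1,\dots,B_h)$, a matrix of size $P-1$. The interval $(-ac_1\|r^*\|,0)$ contains a point $-\eta$ whose distance from both endpoints and from the spectrum of $aB$ is at least $ac_1\|r^*\|/(2P)$. This distance exceeds $a^2C_0$.

The Schur complement of the output-bias entry in $\nabla^2L(\theta(t))+\eta\,\mathrm{Id}$ is
$$aB+\eta\,\mathrm{Id}+o(1)+a^2J_0^T\Big(\mathrm{Id}-\frac{\mathbf 1\mathbf 1^T}{n+\eta}\Big)J_0 .$$
The last term has norm at most $a^2C_0$. So for large $t$ this matrix has a negative eigenvalue and a uniformly bounded inverse. The same then holds for $\nabla^2L+\eta\,\mathrm{Id}$, and Lemma A.4 applies. ∎

*Remark.* The point with all $u_j=0$ and $c$ equal to the mean label is an equilibrium. So "almost every initialization" cannot become "every initialization", and $\lambda$ cannot be uniform in $\theta_0$.

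## 4 Lower Bounds

In this section $N=1$ and the inputs are distinct. We first show that both thresholds are exact.

**Proposition 4.1 (Sharpness of the widths).** *The realizable labels form a null set if $P<n$, and contain an open set if $P\ge n$. If $h\le n-2$, there is an open set of labels with $\inf_\theta L>0$.*

*Proof.* The first claim is a dimension count.

The function $e^{2f/a}$ is a positive polynomial of degree at most $2h$, and every positive polynomial of degree exactly $2h$ arises in this way. These form an open subset of a space of dimension $2h+1=P$. For $P\ge n$, evaluation at the inputs is onto, and hence open.

Now let $h\le n-2$. A nonzero nonnegative polynomial of degree at most $2h$ has at most $n-2$ real zeros. So evaluation has no nonzero kernel element in the closed cone of such polynomials, and the image of this cone is closed. The image also misses $(1,0,\dots,0)$. Any $y$ with $(e^{2y_i/a})_i$ close to this vector has $\inf L>0$. ∎

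The function $\arctan(\tau/s)$ is also harmonic in $(\tau,s)$. The next result shows that harmonicity alone is not enough, so the analysis at infinity cannot be skipped.

**Proposition 4.2 (Saturating activations fail at every width).** *Let $n\ge4$. In (1), take any $\sigma\in C^2$ with $\sigma'(\tau)\sim A\tau^{\gamma-1}$ as $\tau\to+\infty$, where $A>0$ and $\gamma<0$. There is a nonempty open set of labels such that, for every $h$ and $a$, the loss stays bounded away from zero from a nonempty open set of initializations.*

*Proof.* Choose $\zeta_0\ne0$ such that all $v_i=1+\zeta_0X_i$ are positive. Write a neuron as $(w,b)=b(\zeta,1)$. As $b\to\infty$, uniformly for $\zeta$ near $\zeta_0$ and bounded $r$,
$$\dot b=-aAb^{\gamma-1}\big(\beta_r(\zeta)+o(1)\big),\qquad \dot\zeta=-aAb^{\gamma-2}\big(\alpha_r(\zeta)+o(1)\big),$$
where
$$\beta_r(\zeta)=\sum_ir_i(1+\zeta X_i)^{\gamma-1},\qquad \alpha_r(\zeta)=\sum_ir_i(1+\zeta X_i)^{\gamma-1}(X_i-\zeta).$$

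The linear forms $S$, $\beta_r(\zeta_0)$, $\alpha_r(\zeta_0)$, $\alpha_r'(\zeta_0)$ in $r$ arise by an invertible triangular transformation from the vectors $\mathbf 1$, $(v_i^{\gamma-1})$, $(v_i^{\gamma})$, $(v_i^{\gamma-2})$. These vectors are independent by Descartes' rule of signs for real exponents. So some $r^0\perp\mathbf 1$ satisfies
$$\beta_{r^0}(\zeta_0)<0,\qquad \alpha_{r^0}(\zeta_0)=0,\qquad \alpha_{r^0}'(\zeta_0)>0 .$$
Fix a small $\delta>0$ and then a small $\epsilon<\|r^0\|/2$. For all large $R$, the flow points strictly into the region $\{b\ge R,\ |\zeta-\zeta_0|\le\delta\}$ whenever $\|r-r^0\|\le\epsilon$.

Let $\|y+r^0\|<\epsilon'$. Start every neuron inside this region, with $c$ near $-ah\,\sigma(+\infty)$. For large $R$, as long as the neurons remain in the region,
$$\|\Pi_{\mathbf 1^\perp}r-r^0\|\le2\epsilon',\qquad \|r(t)\|\le\|r(0)\|\le\|r^0\|+2\epsilon' .$$
For $\epsilon'$ small, independently of $h$ and $a$, these bounds give $\|r-r^0\|\le\epsilon$. So no neuron ever leaves, and $\|r\|\ge\|r^0\|/2$ for all time. ∎

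For $\arctan$, this failure is not caused by a lack of capacity. Some choice of $n$ neurons has a Jacobian of rank $n$, because the functions $b\mapsto 1/(1+(X_i+b)^2)$ are independent. Adding their negatives gives outputs that cover a neighbourhood of $0$. Repeating this block realizes any given labels.

## 5 Conclusion and Future Directions

Exponential convergence from almost every initialization, for all time, is possible for a finite network that trains its hidden layer. With scalar inputs, it holds at the smallest width that can fit almost all labels. On realizable labels it holds at the threshold proposed by Jakhmola (2025). Counting parameters does not imply such a guarantee, since the behaviour of the activation at infinity also matters.

Three questions remain.

1. Can the slabs be removed for $N\ge2$? They are needed only for the spectral gap in Lemma 3.6, because we do not control $\tau_{ij}$ when $r_i^*=0$. A non-oscillation theorem for these coordinates is a natural route.
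2. Does the guarantee survive when the output weights are trained?
3. Is there a polynomial bound on the training time under a standard initialization?

## A Auxiliary Results

**Theorem A.1 (Ax, 1971).** *Let $d\ge1$, and let $z_1,\dots,z_d\in\mathbb C[[\nu]]$ have zero constant term and be linearly independent over $\mathbb Q$. Then $\mathbb C(z_1,\dots,z_d,e^{z_1},\dots,e^{z_d})$ has transcendence degree at least $d+1$ over $\mathbb C$.*

**Theorem A.2 (Kurdyka, Orro and Simon, 2000).** *Let $\Phi:\mathbb R^d\to\mathbb R^k$ be $C^1$ and semialgebraic. Its generalized critical values are the limits of $\Phi(u_l)$ along sequences with*
$$(1+\|u_l\|)\min_{\|v\|=1}\|D\Phi(u_l)^Tv\|\to0 .$$
*They form a semialgebraic set of dimension less than $k$.*

**Lemma A.3.** *Let $Z$ be the set of positions at time $T$ of a family of trajectories, in smooth coordinates. Suppose that each point of $Z$ is the vertex of a nonempty open cone that misses $Z$ near that point. Then the trajectories start from a null set.*

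*Proof.* No point of $Z$ is a density point of $Z$, so $Z$ is null by Lebesgue's density theorem. The time-$T$ map of the flow is a diffeomorphism onto its image. ∎

**Lemma A.4.** *Consider the trajectories of (2) for which there is $\eta>0$ such that, for all large $t$, the matrix $K(t)=\nabla^2L(\theta(t))+\eta\,\mathrm{Id}$ has a negative eigenvalue and a uniformly bounded inverse. They start from a null set.*

*Proof.* For integers $k,T$, consider the class of such trajectories with $L(\theta_0)\le k$ and $\eta\in[1/k,k]$ for which, at all $t\ge T$, the matrix $K$ has a negative eigenvalue and
$$\|K^{-1}\|\le k,\qquad \|\nabla L\|\le\epsilon_k .$$
For any choice of constants $\epsilon_k>0$, these countably many classes cover all the trajectories in question.

Take $\theta,\tilde\theta$ in one class. Put $\delta=\tilde\theta-\theta$ and $Q=\delta^TK\delta$, with $K$ and $\eta$ belonging to $\theta$. The third derivatives of $L$ are bounded, so for $\|\delta\|\le1$,
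$$\dot Q=-2\|K\delta\|^2+2\eta Q+O\big((\|\delta\|+\epsilon_k)\|\delta\|^2\big).$$
Choose $\delta_k$ small, and then $\epsilon_k<\delta_k/(4k)$. Then $\dot Q\le2\eta Q$ while $\|\delta\|\le\delta_k$.

Suppose that $Q(T)<0$ and $\|\delta(T)\|<\delta_k$. Then $-Q$ grows exponentially until $\|\delta\|=\delta_k$. At that time $Q<0$, so
$$\delta\cdot\big(\nabla L(\tilde\theta)-\nabla L(\theta)\big)\le-\eta\delta_k^2+O(\delta_k^3)\le-\frac{\delta_k^2}{2k}.$$
This is impossible, because both gradients have norm less than $\delta_k/(4k)$. So Lemma A.3 applies with the cone $\{Q<0\}$. ∎
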